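\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,float}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\env}{\mathsf e}
\newcommand{\TV}{\mathrm{TV}}

\title{One Conditional Flow for All Soft Bellman Equations:\\ Minimax Rates in Offline Maximum Entropy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One approach to offline maximum entropy reinforcement learning fits a generative model of the environment and then minimizes the soft Bellman residual under that model. For $\beta$-H\"older conditional densities and state-action dimension $d$, \citet{cheng} bound the squared residual by $\widetilde{\mathcal O}(n^{-2\beta/(2\beta+d)})$. Their $n$ counts only the value learning sample, the accuracy of the score is assumed, and the constant is exponential in the inverse temperature.

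We keep only the H\"older condition. From $N$ transitions with an arbitrary state-action distribution $\mu$, we construct a conditional flow whose transition operator has error $\mathcal O(N^{-\beta/(2\beta+d)})$ in the operator norm from bounded functions to $L^{2+d/\beta}(\mu)$. This is faster than the minimax rate in total variation. Residual minimization with this one flow attains the same rate in the total sample size, simultaneously for all temperatures, discount factors and bounded modifications of the reward. The bound has no logarithmic factor, and its constant does not depend on the temperature. Neither the rate nor the exponent $2+d/\beta$ can be improved. We also raise the exponent of the value learning stage from $2\beta/(2\beta+d)$ to $\min\{2\beta/d,1\}$, and that of the squared residual under the optimal policy from $\beta/(2\beta+d)$ to $\min\{2\beta/(2\beta+d),1/2\}$. Both new exponents are optimal.

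\vspace{0.3cm}
\noindent{\bf KEY WORDS}: Maximum entropy RL, Bellman residual minimization, Conditional flow model, Operator norm, Minimax rate.
\end{abstract}

\section{Introduction}
Maximum entropy reinforcement learning (RL) adds the entropy of the policy, weighted by a temperature $\alpha$, to the reward. The optimal action-value function then solves a soft Bellman equation. In the offline setting, the conditional expectations in this equation must be estimated from recorded transitions. A learned simulator is a convenient estimate, since it can be sampled repeatedly and reused when the objective changes.

\citet{cheng} take the simulator to be a conditional probability flow, and fit a ReLU network $\widehat Q$ by minimizing the simulated residual at $n$ state-action pairs. Their main result, Theorem 4.3, bounds the expected squared residual by a constant times
\begin{equation}\label{eq:old}
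\begin{aligned}
&Q_{\max}^2\Big(n^{-\frac{2\beta}{2\beta+d}}\log^3n+\frac{\zeta}{\tau^4}+\frac{\Delta^2\log^2\tau}{\tau^8}+\tau^{\beta\wedge1}\Big)\\
&\quad+n^{\frac d{2\beta+d}}\log^2n\Big(\frac{Q_{\max}^2\log(mn)}m+\frac{e^{4Q_{\max}/\alpha}\log(Mn)}M\Big).
\end{aligned}
\end{equation}
Here $Q_{\max}$ bounds the values, $\zeta$ is an assumed score error, $\tau$ is the early stopping parameter, and $\Delta$ is the step size. The integers $m$ and $M$ count generated transitions and actions.

The data needed to train the flow do not appear in \eqref{eq:old}. Its proof controls the flow in total variation, where the minimax squared error from $N$ transitions is of order $N^{-2\beta/(2\beta+d+d_s)}$, with $d_s$ the state dimension \citep{tang}. That argument therefore cannot give the exponent $2\beta/(2\beta+d)$ in the total sample size.

Total variation allows a different test function of the next state at each state-action pair, whereas a Bellman backup uses the same continuation value at all pairs. The error that matters is thus an operator norm. We show that in this norm the whole transition kernel can be learned as fast as a single regression function.

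\subsection{Contributions}
Put $p_*=2+d/\beta$, so that $1/p_*=\beta/(2\beta+d)$.
\begin{itemize}
\item We construct a conditional flow with error $\mathcal O(N^{-1/p_*})$ in the operator norm from bounded functions to $L^{p_*}(\mu)$, for every $\mu$ (Theorem~\ref{thm:op}). No assumption is made about a score estimate.
\item For any simulator, including that of \citet{cheng}, we improve the value learning, Monte Carlo and action integration terms of \eqref{eq:old}, and we remove the dependence on the temperature (Theorem~\ref{thm:val}).
\item Together these results give the rate $N^{-1/p_*}$ for the $L^{p_*}(\mu)$ residual in the total sample size, uniformly over tasks chosen after the data are seen (Theorem~\ref{thm:main}). Theorem~\ref{thm:low} gives lower bounds with the same exponents.
\end{itemize}

\subsection{Related Work}
\paragraph{Bellman residual minimization.}
The two-stage scheme and the interpolation path used below are those of \citet{cheng}. The closest result in the total sample size is due to \citet{chen26}, who treat diffusion models and the unregularized equation. They obtain the squared residual rate $\widetilde{\mathcal O}(N^{-2\beta/(2\beta+d+d_s)})$, while their lower bound for estimating $Q^*$ has no extra $d_s$.

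Model-free minimax methods \citep{antos,chenjiang,kangjang} control the $L^2(\mu)$ residual of a fixed task when an auxiliary class contains the Bellman images. H\"older densities provide such a class, so the exponent $2\beta/(2\beta+d)$ is to be expected of those methods for one task in $L^2(\mu)$. They do not produce a simulator, and their guarantees are not uniform over all bounded value functions.

\paragraph{Model learning.}
Fitting a model through its action on value functions was proposed by \citet{farahmand}; see \citet{dann} for recent work on adversarially trained simulators. Operator norm bounds for empirical transition matrices are used by \citet{loffler}. One density estimate that serves many functionals at once is the plug-in property of \citet{bickel}.

\paragraph{Nonparametric tools.}
Our criterion combines minimum distance estimation over finitely many tests \citep{yatracos} with multiscale residual tests \citep{nemirovski}. Choosing the resolution from the local number of observations is standard in work on irregular designs and covariate shift \citep{kpotufe,shz,zam}. The rate $n^{-\beta/d}$ is familiar from noiseless regression \citep{kohler}. Interpolating before evaluating a log-partition function follows \citet{holz}, and tracking a density ratio along Euler steps follows \citet{li}.

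\section{Preliminaries}
\subsection{Entropy-Regularized Markov Decision Processes}
Let $\mathcal S=[0,1]^{d_s}$ and $\mathcal A=[0,1]^{d_a}$, with $d_s,d_a\ge1$. Write $d=d_s+d_a$ and $w=(s,a)$. Rewards are scaled to $[0,1]$. An \emph{environment} $\env=(\cR,P)$ is a pair of Markov kernels from $[0,1]^d$ to $[0,1]$ and to $\mathcal S$. We write $PV(w)=\int V(x)P(dx|w)$ and $\iota(y)=y$, so that $\cR\iota$ is the mean reward.

A \emph{task} is a triple $\theta=(\alpha,\gamma,g)$. It consists of a temperature $\alpha>0$, a discount factor $\gamma\in[0,1)$, and a known measurable function $g:[0,1]^d\to[-1,1]$ that is added to the reward. The problem of \citet{cheng} is a single task with $g=0$. Put $B=1/(1-\gamma)$, which is at most their $Q_{\max}$, and define
\[
V_Q(s)=\alpha\log\int_{\mathcal A}e^{Q(s,a)/\alpha}da,\qquad
\cT^{\env}_\theta Q=g+\cR\iota+\gamma PV_Q .
\]
Since $\mathcal A$ has volume one,
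\begin{equation}\label{eq:lse}
\|V_Q\|_\infty\le\|Q\|_\infty,\qquad \|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty .
\end{equation}
Thus $\cT^\env_\theta$ is a $\gamma$-contraction, and its fixed point is bounded by $2B$.

We write $\cT^*_\theta$ for the operator of the true environment and $Q^*$ for its fixed point. The optimal policy is $\pi^*(a|s)\propto e^{Q^*(s,a)/\alpha}$, and $\mu_{\pi^*}$ is its normalized discounted state-action occupancy measure.

The data are three independent i.i.d.\ samples whose state-action pairs have an unknown law $\mu$. The sample $\mathbb D_r$ contains $N$ pairs with their rewards, $\mathbb D_x$ contains $N$ pairs with their next states, and $\mathbb S$ contains $n$ pairs. The two losses considered by \citet{cheng} are
\[
\cL(Q)=\|\cT_\theta^*Q-Q\|_{L^2(\mu)}^2,\qquad
\cL_{\pi^*}(Q)=\|\cT_\theta^*Q-Q\|_{L^2(\mu_{\pi^*})}^2 .
\]

\subsection{H\"older Classes and ReLU Networks}
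Let $r=\lceil\beta\rceil-1$. The ball $\cH_k(L)$ consists of the functions on $[0,1]^k$ whose partial derivatives of order at most $r$ are bounded by $L$, and whose derivatives of order $r$ are $(\beta-r)$-H\"older with constant $L$. We write $\cH=\cH_d(1)$.

Fix $\Sigma\ge1$. Let $\cP_k$ be the set of Markov kernels from $[0,1]^d$ to $[0,1]^k$ that have a density in $\cH_{d+k}(\Sigma)$. These densities form a convex set that is compact in the supremum norm. Differentiation under the integral sign gives
\begin{equation}\label{eq:smooth}
PV\in\cH_d(\Sigma\|V\|_\infty)\qquad\text{for }P\in\cP_k\text{ and bounded measurable }V.
\end{equation}

For $\epsilon\in(0,1]$, let $\mathcal Q_\epsilon$ be a finite set of ReLU networks whose Hausdorff distance from $\cH$ in the supremum norm is at most $\epsilon$. By Lemma~\ref{lem:std}, depth $\mathcal O(\log(2/\epsilon))$ and size $\mathcal O(\epsilon^{-d/\beta}\log(2/\epsilon))$ suffice.

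\subsection{Notations}
Constants $C,c>0$ depend only on $d_s,d_a,\beta,\Sigma$ and the integrability exponents in the statement. They never depend on $\mu$ or on the task. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. For a vector $z\in\mathbb R^n$, put $\|z\|_{n,p}^p=n^{-1}\sum_i|z_i|^p$; in this norm a function is identified with its values on the sample. Suprema over $V$ range over measurable functions. The expectation of a supremum over tasks is an outer expectation. Polynomials have total degree at most $r$ unless stated otherwise.

The dyadic cubes of level $j\ge0$ have side $2^{-j}$. They are half-open, except at the upper faces of the unit cube, and so partition it. We write $|I|$ for volume and $\delta_j=2^{-j\beta}$. The exponent $p_*$ is the one for which
\begin{equation}\label{eq:scale}
\delta_j^{p_*}=2^{-jd}\delta_j^2 .
\end{equation}

\section{Flow-Based Soft Value Learning}
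We describe model fitting for a sample $(W_i,X_i)_{i\le N}$ with $X_i\in[0,1]^k$. It is applied to $\mathbb D_r$ with $k=1$ and to $\mathbb D_x$ with $k=d_s$. In both cases $k<d$.

\paragraph{Test Functions.}
By Lemma~\ref{lem:tests}, there are finite sets $\cV_j$ of functions bounded by one, with $\log|\cV_j|\le C(j+1)2^{jk}$, such that every $V$ with $\|V\|_\infty\le1$ has a representative $V_j\in\cV_j$ satisfying
\begin{equation}\label{eq:rep}
\sup_{P'\in\cP_k}\|P'(V-V_j)\|_\infty\le C\delta_j .
\end{equation}

For a dyadic cube $I\subset[0,1]^d$ of level $j$, let $N_I=\#\{i:W_i\in I\}$. Call $I$ \emph{heavy} if $N_I\delta_j^2\ge1$, and let $\mathcal D_j$ be the set of heavy cubes of level $j$. The unit cube is heavy, the parent of a heavy cube is heavy, and only finitely many cubes are heavy. With the constant $b$ of Lemma~\ref{lem:poly}(i), let $N_I^-$ be the smallest value of $N_{I'}$ over the cubes $I'\subset I$ of level $j+b$.

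For $I\in\mathcal D_j$, put $\kappa_I=\max\{\lceil\delta_j^{-2}\rceil,N_I^-\}$. Call $\ell$ \emph{admissible} if $\ell\in\{\kappa_I,2\kappa_I,4\kappa_I,\dots\}$ and $\ell\le N_I$. For a polynomial $\chi$, let $\|\chi\|_{I,\ell}$ be the sum of the $\ell$ largest values $|\chi(W_i)|$ with $W_i\in I$. Lemma~\ref{lem:poly}(ii) gives a symmetric set $\Lambda_{I,\ell}\subset\{-1,0,1\}^N$ of at most $C$ vectors, each supported on exactly $\ell$ indices with $W_i\in I$, such that
\begin{equation}\label{eq:norming}
\max_{\sigma\in\Lambda_{I,\ell}}\sum_i\sigma_i\chi(W_i)\ge\tfrac12\|\chi\|_{I,\ell}\qquad\text{for all polynomials }\chi .
\end{equation}
We take the first such set in a fixed ordering, so it depends only on $W_1,\dots,W_N$. Let $\Lambda_I$ be the union of $\{0\}$ and the sets $\Lambda_{I,\ell}$ over admissible $\ell$.

\paragraph{Conditional Flow Learning.}
For $P'\in\cP_k$ and $I\in\mathcal D_j$, define
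\begin{align}
G_I(P',V)&=\max_{\sigma\in\Lambda_I}\Big\{\delta_j\sum_i\sigma_i\big[V(X_i)-P'V(W_i)\big]-2\delta_j^2\sum_i|\sigma_i|\Big\},\notag\\
\Gamma(P')&=\sum_{j\ge0}2^{-jd}\max_{V\in\cV_j}\sum_{I\in\mathcal D_j}G_I(P',V).\label{eq:crit}
\end{align}
Each $G_I$ is nonnegative, and $\Gamma$ is convex and continuous. Choose $\widetilde P\in\cP_k$ with $\Gamma(\widetilde P)\le\min_{\cP_k}\Gamma+1$. The first such element of a fixed dense sequence is a measurable choice.

For $X\sim\widetilde P(\cdot|w)$ and an independent $\xi\sim\mathcal N(0,I_k)$, put $Y_t=tX+\sqrt{1-t}\,\xi$. The probability flow of this path has velocity
\begin{equation}\label{eq:vel}
u(x,t,w)=\E[\dot Y_t\mid Y_t=x]=\frac{(2-t)\E[X\mid Y_t=x]-x}{2(1-t)} .
\end{equation}
Fix $\tau\in(0,1/2]$ and an integer $K\ge1$, and put $\Delta=(1-\tau)/K$. Start from $Z_0\sim\mathcal N(0,I_k)$, set $Z_{l+1}=Z_l+\Delta u(Z_l,l\Delta,w)$ for $l<K$, and clip $Z_K$ to $[0,1]^k$. The law of the output is $\widehat P(\cdot|w)$. The two samples give a fitted environment $\widetilde\env=(\widetilde\cR,\widetilde P)$ and a simulator $\widehat\env=(\widehat\cR,\widehat P)$. Neither depends on the task.

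\paragraph{Operator Construction and Residual Minimization.}
Let $M\ge(r+1)^{d_a}$, and split $\mathcal A$ into $\lfloor M^{1/d_a}/(r+1)\rfloor^{d_a}$ equal cubes. Let $\mathcal I_M$ be tensor-product Lagrange interpolation on each cube, of degree $r$ in each action coordinate, with a fixed pattern of nodes. It uses at most $M$ evaluations per state.

Given a task, write $Q_f=g+2\Sigma Bf$. At each pair $W_i$ of $\mathbb S$, draw $m$ independent pairs $(\widehat R_{il},\widehat S'_{il})$ from the simulator, independently over $i$. Denote this simulation randomness by $\mathbb Z$. The simulated residual of $Q_\phi$ is
\[
\widehat D_\phi(i)=\frac1m\sum_{l=1}^m\Big[\widehat R_{il}+\gamma V_{Q_{\mathcal I_M\phi}}(\widehat S'_{il})\Big]-2\Sigma B\phi(W_i).
\]
For a chosen exponent $p\ge1$, the estimator is
\begin{equation}\label{eq:erm}
\widehat Q_\theta=Q_{\widehat\phi},\qquad\widehat\phi\in\arg\min_{\phi\in\mathcal Q_\epsilon}\|\widehat D_\phi\|_{n,p}.
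\end{equation}
When $g=0$, it is a ReLU network. Integrals of known functions, such as those in \eqref{eq:vel} and in $V_{Q_{\mathcal I_M\phi}}$, are treated as exact.

\begin{algorithm}[H]
\caption{Soft value learning with a multiscale conditional flow}
\begin{algorithmic}[1]
\REQUIRE $\mathbb D_r,\mathbb D_x,\mathbb S$; $\tau,K,m,M,\epsilon,p$.
\STATE Fit $\widetilde\cR$ and $\widetilde P$ using the criterion \eqref{eq:crit}.
\STATE Form the Euler samplers $\widehat\cR$ and $\widehat P$ from \eqref{eq:vel}.
\STATE For any requested task $\theta$, simulate at the pairs of $\mathbb S$ and return \eqref{eq:erm}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We use only the support and smoothness conditions of \citet[Assumptions 4.1 and 4.4]{cheng}. The law $\mu$ is arbitrary and may be singular.

\begin{assumption}\label{ass}
The true environment belongs to $\cP_1\times\cP_{d_s}$.
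\end{assumption}

The first theorem concerns operator learning.

\begin{theorem}\label{thm:op}
Let $1\le k<d$ and $P\in\cP_k$. Let $(W_i,X_i)_{i\le N}$ be i.i.d.\ with $W_i\sim\mu$ and $X_i\sim P(\cdot|W_i)$. Then
\begin{equation}\label{eq:op}
\E\sup_{\|V\|_\infty\le1}\|(\widetilde P-P)V\|_{p_*}^{p_*}\le\frac CN .
\end{equation}
Moreover, for every sample and every $w$,
\begin{equation}\label{eq:flow}
\TV\big(\widehat P(\cdot|w),\widetilde P(\cdot|w)\big)\le C\big(\Delta\tau^{-4}+\tau^{(\beta\wedge1)/2}\big).
\end{equation}
\end{theorem}

\begin{remark}
Because the supremum is inside the expectation, \eqref{eq:op} does not follow from regression bounds for each fixed $V$. Those bounds need no smoothness in the next state, whereas \eqref{eq:op} does. Indeed, for kernels that do not depend on $w$, the operator norm distance is twice the total variation distance.
\end{remark}

The second theorem concerns value learning with any simulator. Put
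\[
\rho_p(n)=\begin{cases}n^{-\min\{p\beta/d,\,1\}},&p\beta\ne d,\\ n^{-1}\log(en),&p\beta=d.\end{cases}
\]

\begin{theorem}\label{thm:val}
Fix $p\in[1,\infty)$, an environment $\env=(\cR,P)\in\cP_1\times\cP_{d_s}$, and an arbitrary simulator $\widehat\env=(\widehat\cR,\widehat P)$. Put
\[
\eta(w)=\TV\big(\widehat\cR(\cdot|w),\cR(\cdot|w)\big)+\TV\big(\widehat P(\cdot|w),P(\cdot|w)\big).
\]
Then the estimator \eqref{eq:erm} satisfies
\[
\E_{\mathbb S}\sup_\theta B^{-p}\,\E_{\mathbb Z}\|\cT^\env_\theta\widehat Q_\theta-\widehat Q_\theta\|_p^p
\le C\big(\rho_p(n)+\|\eta\|_p^p+m^{-p/2}+M^{-p\beta/d_a}+\epsilon^p\big).
\]
\end{theorem}

\begin{remark}
Consider the simulator of \citet{cheng} under the hypotheses of their Theorem 4.3. Their Lemma A.4 and Corollary A.1 bound $\E\|\eta\|_2^2$ by a constant times the three flow terms in \eqref{eq:old}. Take $p=2$ and $\epsilon=n^{-\beta/d}$, so that the networks have size $\mathcal O(n\log n)$. Theorem~\ref{thm:val} then replaces \eqref{eq:old} by
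\[
B^2\Big(\rho_2(n)+\frac{\zeta}{\tau^4}+\frac{\Delta^2\log^2\tau}{\tau^8}+\tau^{\beta\wedge1}+\frac1m+M^{-2\beta/d_a}\Big).
\]
The exponent of $n$ is strictly larger for all $\beta$ and $d$. The reason is that simulated targets have little noise when $m$ is large.
\end{remark}

Combining the two theorems gives the main result, in which every offline observation is counted.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $n=N$, so that there are $3N$ observations in total. Choose $p=p_*$, $\epsilon=N^{-1/p_*}$, and
\[
m\ge\epsilon^{-2},\qquad M\ge\max\{\epsilon^{-d_a/\beta},(r+1)^{d_a}\},\qquad
\tau=\tfrac12\epsilon^{2/(\beta\wedge1)},\qquad K\ge\tau^{-4}\epsilon^{-1}.
\]
Then, for every $\mu$,
\[
\E_{\mathbb D_r,\mathbb D_x,\mathbb S}\ \sup_{\theta=(\alpha,\gamma,g)}\ (1-\gamma)^{p_*}\,
\E_{\mathbb Z}\|\cT^*_\theta\widehat Q_\theta-\widehat Q_\theta\|_{p_*}^{p_*}\le\frac CN .
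\]
\end{theorem}

\begin{corollary}\label{cor}
The estimator of Theorem~\ref{thm:main} has the following properties for every task.
\begin{enumerate}
\item[(i)] For every $p\in[1,\infty)$, $\E\|\cT^*_\theta\widehat Q_\theta-\widehat Q_\theta\|_p^p\le CB^pN^{-\min\{p/p_*,1\}}$. In particular,
\[
\E\cL(\widehat Q_\theta)\le CB^2N^{-\frac{2\beta}{2\beta+d}} .
\]
\item[(ii)] If $\|d\mu_{\pi^*}/d\mu\|_q\le C_\mu$ for some $q\in(1,\infty]$, then
\[
\E\cL_{\pi^*}(\widehat Q_\theta)\le CC_\mu B^2N^{-\min\{\frac{2\beta}{2\beta+d},\,1-\frac1q\}} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
\citet[Lemma D.1]{cheng} take $q=2$ and bound $\cL_{\pi^*}$ by a multiple of $\cL^{1/2}$, which gives the exponent $\beta/(2\beta+d)$. Under the same coverage condition, part (ii) is always strictly faster. It doubles the exponent when $d\ge2\beta$. The estimator uses neither $q$ nor the density ratio.
\end{remark}

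The last theorem shows that these exponents are optimal even for a single task.

\begin{theorem}\label{thm:low}
Let $\Sigma$ exceed a constant depending on $\beta$ and $d$, and fix a task with $g=0$. Each supremum below ranges over environments in $\cP_1\times\cP_{d_s}$, initial state laws, and occupancy measures $\mu$ of behavior policies. Each infimum ranges over possibly randomized estimators with bounded measurable output.
\begin{enumerate}
\item[(i)] Given $N$ i.i.d.\ transitions, for every $p\in[1,\infty)$,
\[
\inf_{\widehat Q}\sup\E\|\cT^*_\theta\widehat Q-\widehat Q\|_p^p\ge cN^{-\min\{p/p_*,1\}} .
\]
\item[(ii)] Given $N$ i.i.d.\ transitions, for every $q\in(1,\infty]$,
\[
\inf_{\widehat Q}\ \sup_{\|d\mu_{\pi^*}/d\mu\|_q\le4}\E\cL_{\pi^*}(\widehat Q)\ge c(1\wedge\alpha)^2N^{-\min\{2/p_*,\,1-1/q\}} .
\]
\item[(iii)] Given $n$ i.i.d.\ pairs $W_i\sim\mu$ and the exact laws $\cR(\cdot|W_i)$ and $P(\cdot|W_i)$, for every $p\in[1,\infty)$,
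\[
\inf_{\widehat Q}\sup\E\|\cT^*_\theta\widehat Q-\widehat Q\|_p^p\ge cn^{-\min\{p\beta/d,1\}} .
\]
\end{enumerate}
\end{theorem}

By part (i), $p_*$ is the largest $p$ for which $(\E\|\cT^*_\theta\widehat Q-\widehat Q\|_p^p)^{1/p}$ can be of order $N^{-\beta/(2\beta+d)}$ uniformly in $\mu$. Part (iii) covers every value learning method that queries a perfect simulator only at the pairs of $\mathbb S$. It matches $\rho_p(n)$, except for one logarithm when $p\beta=d$.

\section{Conclusion}
Under H\"older smoothness alone, one conditional flow estimates the soft Bellman operators of all tasks at the minimax rate of a single regression. Residual minimization inherits this rate in $L^{2+d/\beta}(\mu)$, and this gives optimal rates for both losses of \citet{cheng}.

These guarantees are statistical. The criterion \eqref{eq:crit} uses $\beta$ and $\Sigma$ and involves exponentially many test functions, and we do not give an efficient algorithm for it. We do not know whether denoising score matching alone attains \eqref{eq:op}. Our lower bounds concern the sample size and do not address the dependence on $1/(1-\gamma)$.

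\appendix
\section*{Appendix}
Appendix~\ref{app:outline} states the main lemmas. Appendices~\ref{app:op}--\ref{app:low} prove the four theorems in order, and Appendix~\ref{app:aux} contains auxiliary facts.

\section{Proof Outline}\label{app:outline}
Charging a constant error to every heavy cube would cost a factor $\log N$, one unit for each level. The following packing estimate of Carleson type avoids this loss.

\begin{lemma}\label{lem:pack}
For any $W_1,\dots,W_N$, we have $\sum_j\sum_{I\in\mathcal D_j}|I|\exp(-\delta_j^2N_I^-)\le C$.
\end{lemma}

We use it twice: to show that $\Gamma$ is small at the true kernel, and to show that two kernels with small $\Gamma$ are close on the sample.

\begin{lemma}\label{lem:truth}
In the setting of Theorem~\ref{thm:op}, $\E[\Gamma(P)\mid W_1,\dots,W_N]\le C$.
\end{lemma}

\begin{lemma}\label{lem:det}
For every sample, all $P',P''\in\cP_k$, and all $V$ with $\|V\|_\infty\le1$,
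\[
\sum_{i=1}^N|(P'-P'')V(W_i)|^{p_*}\le C\big(1+\Gamma(P')+\Gamma(P'')\big).
\]
\end{lemma}

The next lemma compares sample and population moments. It also controls the Monte Carlo error in value learning.

\begin{lemma}\label{lem:count}
Let $p\ge1$. Let $U_1,\dots,U_n$ be independent random maps from $\cH$ to $[0,1]$, each $1$-Lipschitz for the supremum norm. Put $F_n(f)=n^{-1}\sum_iU_i(f)^p$ and $F(f)=\E F_n(f)$. With $C_p=4\cdot6^p$,
\[
\E\sup_{f\in\cH}\big(F_n(f)-C_pF(f)\big)_++\E\sup_{f\in\cH}\big(F(f)-C_pF_n(f)\big)_+\le C\rho_p(n).
\]
\end{lemma}

Take $U_i(f)=|f(W_i)|$ for $n$ i.i.d.\ pairs and rescale. We obtain a nonnegative function $\Omega_{n,p}$ of these pairs such that $\E\Omega_{n,p}\le C\rho_p(n)$ and
\begin{equation}\label{eq:transfer}
\|f\|_p^p\le C_p\|f\|_{n,p}^p+L^p\Omega_{n,p}\qquad\text{for all }L>0\text{ and }f\in\cH_d(L).
\end{equation}

\section{Proof of Theorem~\ref{thm:op}}\label{app:op}
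\subsection{Proof of Lemma~\ref{lem:pack}}
\begin{proof}
Let $I_j(w)$ be the cube of level $j$ containing $w$, and put $a_j(w)=\delta_j^2N_{I_j(w)}$. Then $a_j\ge4^\beta a_{j+1}$. For $I\in\mathcal D_j$, let $I'\subset I$ be a cube of level $j+b$ that attains $N_I^-$. On $I'$ we have $a_{j+b}\le\delta_j^2N_I^-$. Since $|I|=2^{bd}|I'|$,
\[
|I|\exp(-\delta_j^2N_I^-)\le2^{bd}\int_Ie^{-a_{j+b}(w)}dw .
\]
Let $J(w)$ be the last level with $a_j(w)\ge1$. The sum in the lemma is at most
\[
2^{bd}\int_{[0,1]^d}\sum_{j=0}^{J(w)}e^{-a_{j+b}(w)}dw .
\]
At most $b$ terms have $j+b>J(w)$. For the others, $a_{j+b}(w)\ge4^{\beta(J(w)-b-j)}$. The integrand is therefore at most $b+\sum_{l\ge0}\exp(-4^{\beta l})\le C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:truth}}
\begin{proof}
Condition on $W_1,\dots,W_N$, and fix $j$ and $V\in\cV_j$. The variables $V(X_i)-PV(W_i)$ are independent and centered, and each lies in an interval of length two. For $\sigma\in\Lambda_{I,\ell}$, Hoeffding's lemma gives
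\[
\E\exp\Big(\delta_j\sum_i\sigma_i[V(X_i)-PV(W_i)]-2\delta_j^2\ell\Big)\le e^{-3\delta_j^2\ell/2}.
\]
Since $\delta_j^2\kappa_I\ge1$ and $\kappa_I\ge N_I^-$,
\[
\E e^{G_I(P,V)}\le1+C\sum_{l\ge0}\exp\big(-\tfrac32\,2^l\delta_j^2\kappa_I\big)\le1+C\exp(-\delta_j^2N_I^-).
\]
Different cubes of level $j$ involve different observations, so the variables $G_I(P,V)$ are independent. Apply Jensen's inequality and bound the maximum of the exponentials by their sum. This gives
\[
\E\max_{V\in\cV_j}\sum_{I\in\mathcal D_j}G_I(P,V)\le\log|\cV_j|+C\sum_{I\in\mathcal D_j}\exp(-\delta_j^2N_I^-).
\]
Multiply by $2^{-jd}$ and sum over $j$. The first terms contribute at most $C\sum_j(j+1)2^{-j(d-k)}$, which is finite because $k<d$. Lemma~\ref{lem:pack} bounds the rest.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:det}}
\begin{proof}
Put $f=(P'-P'')V$ and $f_j=(P'-P'')V_j$, with $V_j$ as in \eqref{eq:rep}. Then $|f|\le2$, and $f\in\cH_d(2\Sigma)$ by \eqref{eq:smooth}. By \eqref{eq:rep} and Lemma~\ref{lem:std}(i), there is a constant $A\ge1$ with two properties. First, $\|f-f_j\|_\infty\le A\delta_j$. Second, on each cube $I$ of level $j$, some polynomial $\chi_I$ satisfies $\sup_I|f-\chi_I|\le A\delta_j$.

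Put $L=9A+24$. For $I\in\mathcal D_j$, let
\[
n_I=\#\{i:W_i\in I,\ |f(W_i)|>L\delta_j\}.
\]

\paragraph{Bound for one cube.}
We claim that
\begin{equation}\label{eq:cube}
\delta_j^2n_I\le G_I(P',V_j)+G_I(P'',V_j)+\exp(1-\delta_j^2N_I^-).
\end{equation}
We may assume $n_I\ge1$, so that $\sup_I|\chi_I|\ge(L-A)\delta_j$. Define
\[
n_I'=\#\{i:W_i\in I,\ |\chi_I(W_i)|\ge(L-A)\delta_j/2\}.
\]
Then $n_I'\ge n_I$. By Lemma~\ref{lem:poly}(i), the inequality defining $n_I'$ holds on a whole subcube of level $j+b$. Hence $n_I'\ge N_I^-$.

If $\delta_j^2n_I'<1$, the left side of \eqref{eq:cube} is less than one and its last term exceeds one, so the claim holds.

Otherwise $\kappa_I\le n_I'\le N_I$, and some admissible $\ell$ satisfies $n_I'/2<\ell\le n_I'$. Then $\|\chi_I\|_{I,\ell}\ge\ell(L-A)\delta_j/2$. Since $\sup_I|f_j-\chi_I|\le2A\delta_j$, inequality \eqref{eq:norming} provides $\sigma\in\Lambda_{I,\ell}$ with
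\[
\sum_i\sigma_if_j(W_i)\ge\ell\delta_j\Big(\frac{L-A}4-2A\Big)=6\ell\delta_j .
\]
Use $\sigma$ in $G_I(P'',V_j)$ and $-\sigma$ in $G_I(P',V_j)$. The terms $V_j(X_i)$ cancel, and
\[
G_I(P',V_j)+G_I(P'',V_j)\ge\delta_j\sum_i\sigma_if_j(W_i)-4\delta_j^2\ell\ge2\delta_j^2\ell\ge\delta_j^2n_I .
\]
This proves \eqref{eq:cube}.

\paragraph{Summation over levels.}
The same $V_j$ serves all cubes of level $j$. Hence \eqref{eq:scale}, \eqref{eq:cube} and Lemma~\ref{lem:pack} give
\begin{equation}\label{eq:heavy}
\sum_j\delta_j^{p_*}\sum_{I\in\mathcal D_j}n_I\le\Gamma(P')+\Gamma(P'')+C .
\end{equation}

Let $J_i$ be the last level at which the cube containing $W_i$ is heavy. Suppose $|f(W_i)|>L\delta_{J_i}$, and let $j$ be the first level with $|f(W_i)|>L\delta_j$. Then $1\le j\le J_i$, because $|f|\le2<L\delta_0$. So $i$ is counted in some $n_I$ with $I\in\mathcal D_j$, and $|f(W_i)|\le2^\beta L\delta_j$. In the remaining case, $|f(W_i)|\le2^\beta L\delta_{J_i+1}$. Thus
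\[
\sum_i|f(W_i)|^{p_*}\le(2^\beta L)^{p_*}\Big(\sum_j\delta_j^{p_*}\sum_{I\in\mathcal D_j}n_I+\sum_i\delta_{J_i+1}^{p_*}\Big).
\]
Group the last sum by the maximal cubes that are not heavy. These cubes are disjoint. By \eqref{eq:scale}, such a cube $I$ of level $j$ contributes $N_I\delta_j^{p_*}<|I|$. The last sum is therefore at most one, and \eqref{eq:heavy} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Let $\delta$ range over $\{1,1/2,1/4,\dots\}$. By Lemma~\ref{lem:std}(ii), there is a $\delta$-net $\mathcal F_\delta\subset\cH$ with $\log|\mathcal F_\delta|\le C\delta^{-d/\beta}$. For $h\in\mathcal F_\delta$, put $S(h)=\#\{i:U_i(h)>2\delta\}$. This is a sum of independent Bernoulli variables, so $\E e^{S(h)}\le e^{2\E S(h)}$ and $\E e^{-S(h)}\le e^{-\E S(h)/2}$. Consequently
\[
\Theta_\delta=\max_{h\in\mathcal F_\delta}\max\big\{0,\ S(h)-2\E S(h),\ \tfrac12\E S(h)-S(h)\big\}
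\]
satisfies $\E\Theta_\delta\le\log(1+2|\mathcal F_\delta|)\le C\delta^{-d/\beta}$. Also $\Theta_\delta\le n$.

Put $H_f(t)=\#\{i:U_i(f)>t\}$. If $h\in\mathcal F_\delta$ is within $\delta$ of $f$, then $H_f(3\delta)\le S(h)\le H_f(\delta)$. Therefore
\[
H_f(3\delta)\le2\E H_f(\delta)+\Theta_\delta,\qquad \E H_f(3\delta)\le2H_f(\delta)+2\Theta_\delta .
\]
For $y\in[0,1]$ we have $\sum_\delta\delta^p1\{y>3\delta\}\ge(y/6)^p$ and $\sum_\delta\delta^p1\{y>\delta\}\le2y^p$. Multiply the two displayed inequalities by $\delta^p/n$ and sum over $\delta$. Each supremum in the lemma is then at most $2\cdot6^pn^{-1}\sum_\delta\delta^p\Theta_\delta$. Its expectation is at most
\[
C\sum_\delta\delta^p\min\{1,\delta^{-d/\beta}/n\}\le C\rho_p(n),
\]
as one sees by splitting the sum at $\delta=n^{-\beta/d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:op}}
\begin{proof}
We have $\Gamma(\widetilde P)\le\Gamma(P)+1$, and $(\widetilde P-P)V\in\cH_d(2\Sigma)$ when $\|V\|_\infty\le1$. Lemma~\ref{lem:det} and \eqref{eq:transfer} give
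\[
\sup_{\|V\|_\infty\le1}\|(\widetilde P-P)V\|_{p_*}^{p_*}\le\frac{C(1+\Gamma(P))}N+C\Omega_{N,p_*}.
\]
Since $p_*\beta>d$, we have $\rho_{p_*}(N)=1/N$. Lemma~\ref{lem:truth} now yields \eqref{eq:op}.

For \eqref{eq:flow}, fix $w$ and omit it. Let $h$ be the density of $\widetilde P$, extended by zero, and let $h_t$ be the density of $Y_t$. Then $Z_0$ has density $h_0$. Clipping preserves $h$ and cannot increase total variation. It therefore suffices to compare the law of $Z_K$ with $h_{1-\tau}$, and $h_{1-\tau}$ with $h$.

\paragraph{Euler error.}
We may assume $\Delta\le c\tau^4$ for a small $c$, since \eqref{eq:flow} is trivial otherwise. We have
\[
\nabla_x\E[X\mid Y_t=x]=\frac t{1-t}\operatorname{Cov}(X\mid Y_t=x).
\]
As $X$ is bounded, \eqref{eq:vel} gives $|u|\le C(1+|x|)/\tau$ and $\|\nabla u\|\le C\tau^{-2}$ for $t\le1-\tau$.

Fix a grid time $t\le1-\tau-\Delta$ and write $u=u(x,t)$. For $0\le s\le\Delta$, we have $s\|\nabla u\|\le1/2$, so $\Phi_s(x)=x+su$ is a diffeomorphism of $\mathbb R^k$. Put
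\[
\psi_x(s)=\log h_{t+s}(\Phi_s(x))+\log\det(I_k+s\nabla u)-\log h_t(x).
\]
Then $\psi_x(0)=0$. The continuity equation $\partial_th_t+\nabla\cdot(h_tu)=0$ gives $\psi_x'(0)=0$.

The second derivative of the log-determinant is at most $C\tau^{-4}$ in absolute value. The first term of $\psi_x$ equals $\log\int e^{\Xi(s,y)}h(y)dy$, where
\[
\Xi=-\frac{|z|^2}{2v}-\frac k2\log(2\pi v),\qquad z=x+su-(t+s)y,\qquad v=1-t-s\ge\tau .
\]
Both $z$ and $v$ are affine in $s$. For $y\in[0,1]^k$, we have $|z|\le C(1+|x|)$ and $|\partial_sz|\le C(1+|x|)/\tau$. Hence
\[
|\partial_s\Xi|\le C(1+|x|)^2\tau^{-2},\qquad|\partial_s^2\Xi|\le C(1+|x|)^2\tau^{-3}.
\]
The second derivative of $\log\int e^\Xi h$ is the mean of $\partial_s^2\Xi$ plus the variance of $\partial_s\Xi$, both under the density proportional to $e^\Xi h$. Thus $|\psi_x''|\le C(1+|x|)^4\tau^{-4}$.

The fourth moments of $h_t$ are uniformly bounded. Pulling both laws back by $\Phi_\Delta$ gives
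\[
\TV\big((\Phi_\Delta)_\#h_t,h_{t+\Delta}\big)=\int h_t(x)\big(1-e^{\psi_x(\Delta)}\big)_+dx\le C\Delta^2\tau^{-4}.
\]
Pushforwards do not increase total variation, so the errors of the $K$ steps add up to at most $C\Delta\tau^{-4}$.

\paragraph{Early stopping error.}
Given $\xi$, the variable $Y_{1-\tau}$ is the image of $X$ under $\Psi(x)=(1-\tau)x+\sqrt\tau\xi$. This map moves points of the cube by at most $\varrho=\sqrt k\,\tau+\sqrt\tau|\xi|$. The points that it sends outside the cube have volume at most $2k\varrho$. At the other points, $|h(x)-h(\Psi(x))|\le C\varrho^{\beta\wedge1}$. Hence
\[
\TV(\Psi_\#h,h)=\int_{[0,1]^k}\big(h(x)-(1-\tau)^kh(\Psi(x))\big)_+dx\le C(\varrho+\varrho^{\beta\wedge1}+\tau).
\]
Averaging over $\xi$ and using convexity gives $\TV(h_{1-\tau},h)\le C\tau^{(\beta\wedge1)/2}$. This proves \eqref{eq:flow}.
\end{proof}

\section{Proof of Theorem~\ref{thm:val}}
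\begin{proof}
Fix $\mathbb S$ and a task. For bounded $f$, put
\[
D_f=\cT^\env_\theta Q_f-Q_f=\cR\iota+\gamma PV_{Q_f}-2\Sigma Bf .
\]
By \eqref{eq:lse} and \eqref{eq:smooth}, we have $\|D_f-D_{f'}\|_\infty\le CB\|f-f'\|_\infty$, and $D_f\in\cH_d(CB)$ for $f\in\cH$. No smoothness of $g$ is needed here.

The fixed point $Q$ of $\cT^\env_\theta$ satisfies
\[
Q-g=\cR\iota+\gamma PV_Q\in\cH_d\big(\Sigma(1+2\gamma B)\big)\subset\cH_d(2\Sigma B).
\]
Hence $D_{f_0}=0$ for some $f_0\in\cH$.

\paragraph{Monte Carlo error.}
For $f\in\cH$, define
\[
e_f(i)=\frac1m\sum_{l=1}^m\big[\widehat R_{il}+\gamma V_{Q_f}(\widehat S'_{il})\big]-\big(\widehat\cR\iota+\gamma\widehat PV_{Q_f}\big)(W_i).
\]
The maps $f\mapsto|e_f(i)|$ are independent over $i$, bounded by $CB$, and $CB$-Lipschitz. Hoeffding's inequality gives $\E_{\mathbb Z}|e_f(i)|^p\le CB^pm^{-p/2}$. Apply Lemma~\ref{lem:count} to these maps divided by $CB$. We obtain
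\begin{equation}\label{eq:mc}
\E_{\mathbb Z}\sup_{f\in\cH}\|e_f\|_{n,p}^p\le CB^p\big(m^{-p/2}+\rho_p(n)\big).
\end{equation}

\paragraph{Action integration and simulator error.}
The operator $\mathcal I_M$ has norm at most $C$ in the supremum norm, and it reproduces polynomials on each of its cubes. By Lemma~\ref{lem:std}(i), $\|\mathcal I_Mf-f\|_\infty\le CM^{-\beta/d_a}$ for $f\in\cH$. Put $\epsilon'=\epsilon+M^{-\beta/d_a}$.

Let $\phi\in\mathcal Q_\epsilon$ and $f\in\cH$ satisfy $\|\phi-f\|_\infty\le\epsilon$. Then $\|\mathcal I_M\phi-f\|_\infty\le C\epsilon'$. By \eqref{eq:lse}, $\|V_{Q_{\mathcal I_M\phi}}-V_{Q_f}\|_\infty\le CB\epsilon'$ at every temperature. Replacing $\widehat\env$ by $\env$ changes the backup of $Q_f$ at $w$ by at most $CB\eta(w)$. Therefore
\begin{equation}\label{eq:pert}
|\widehat D_\phi(i)-D_f(W_i)|\le|e_f(i)|+CB\big(\eta(W_i)+\epsilon'\big).
\end{equation}

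\paragraph{Residual of the minimizer.}
Choose $\widehat f\in\cH$ within $\epsilon$ of $\widehat\phi$, and $\phi_0\in\mathcal Q_\epsilon$ within $\epsilon$ of $f_0$. Apply \eqref{eq:pert} to both pairs. Since $\|\widehat D_{\widehat\phi}\|_{n,p}\le\|\widehat D_{\phi_0}\|_{n,p}$ and $D_{f_0}=0$,
\[
\|D_{\widehat f}\|_{n,p}\le2\sup_{f\in\cH}\|e_f\|_{n,p}+CB\big(\|\eta\|_{n,p}+\epsilon'\big).
\]
Now apply \eqref{eq:transfer} to $D_{\widehat f}\in\cH_d(CB)$. Together with \eqref{eq:mc} and $\|D_{\widehat\phi}-D_{\widehat f}\|_\infty\le CB\epsilon$, this gives
\[
B^{-p}\E_{\mathbb Z}\|D_{\widehat\phi}\|_p^p\le C\big(\Omega_{n,p}+\|\eta\|_{n,p}^p+\rho_p(n)+m^{-p/2}+(\epsilon')^p\big).
\]
The right side does not depend on the task. Take the supremum over $\theta$ and then the expectation over $\mathbb S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Condition on $\mathbb D_r$ and $\mathbb D_x$. Apply Theorem~\ref{thm:val} with $\env=\widetilde\env$, which lies in $\cP_1\times\cP_{d_s}$. By \eqref{eq:flow} and the choice of $\tau$ and $K$, we have $\|\eta\|_\infty\le C\epsilon$. Since $\epsilon^{p_*}=1/N=\rho_{p_*}(N)$, each of the five terms is at most $C/N$. Hence
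\[
\E_{\mathbb S}\sup_\theta B^{-p_*}\E_{\mathbb Z}\|\cT^{\widetilde\env}_\theta\widehat Q_\theta-\widehat Q_\theta\|_{p_*}^{p_*}\le C/N .
\]
Let $(\cR,P)$ be the true environment. Since $\|V_{\widehat Q_\theta}\|_\infty\le CB$,
\[
B^{-1}\|\cT^*_\theta\widehat Q_\theta-\cT^{\widetilde\env}_\theta\widehat Q_\theta\|_{p_*}
\le\|(\widetilde\cR-\cR)\iota\|_{p_*}+C\sup_{\|V\|_\infty\le1}\|(\widetilde P-P)V\|_{p_*}.
\]
The right side does not depend on $\theta$, $\mathbb S$ or $\mathbb Z$. By \eqref{eq:op}, its $p_*$th moment is at most $C/N$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $D=\cT^*_\theta\widehat Q_\theta-\widehat Q_\theta$. Part (i) follows from Jensen's inequality if $p\le p_*$, and from $\|D\|_\infty\le CB$ if $p>p_*$. For (ii), define $p$ by $2/p=1-1/q$. H\"older's inequality gives $\cL_{\pi^*}(\widehat Q_\theta)\le C_\mu\|D\|_p^2$. Now use $\E\|D\|_p^2\le(\E\|D\|_p^p)^{2/p}$ and part (i).
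\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
\begin{proof}
We use Assouad's method \citep[Chapter 2]{tsybakov}. Take $0<\omega\le\vartheta\le1$ and a level $j\ge1$, to be chosen below. Let $\mathcal U=\{(s,a):s_1<1/2,\ a_1<1/2\}$.

\paragraph{Construction.}
Fix a smooth probability density $\lambda_0$ with compact support in $(1/2,1)$. The initial state and every next state have density $\lambda(s)=\vartheta+(1-\vartheta)\lambda_0(s_1)$, regardless of the current pair. The behavior policy has density
\[
\pi_b(a|s)=\begin{cases}\omega/\vartheta,&s_1<1/2,\ a_1<1/2,\\ 2-\omega/\vartheta,&s_1<1/2,\ a_1\ge1/2,\\ 1,&s_1\ge1/2.\end{cases}
\]
Its occupancy measure $\mu$ has density $\lambda(s)\pi_b(a|s)$. This density is positive everywhere and equals $\omega$ on $\mathcal U$.

Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\varphi_I$ be its affine copy on a cube $I\subset\mathcal U$ of level $j$. For a binary vector $v=(v_I)$, put
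\[
f_v=a_0\delta_j\sum_Iv_I\varphi_I,
\]
and let the reward have density $1+f_v(w)(2y-1)$ on $[0,1]$. There is a constant $c_0\le1/2$ such that all these environments lie in $\cP_1\times\cP_{d_s}$ when $0<a_0\le c_0$ and $\Sigma$ is large enough. The mean reward is $1/2+f_v/6$.

\paragraph{Reduction to testing.}
Let $D_v$ be the residual of $\widehat Q$ in environment $v$. All environments share one transition kernel, so $D_v-D_{v'}=(f_v-f_{v'})/6$ for every $\widehat Q$. If $v$ and $v'$ differ only at $I$, it follows that
\[
\int_I|D_v|^pdw+\int_I|D_{v'}|^pdw\ge c(a_0\delta_j)^p|I| .
\]
Suppose the laws of the observations under any two such neighbors are within $1/2$ in total variation. Integrate the last inequality against the minimum of the two laws, average over $v$, and sum over $I$. Since $|\mathcal U|=1/4$, we obtain
\begin{equation}\label{eq:assouad}
\max_v\E_v\int_{\mathcal U}|D_v|^pdw\ge c(a_0\delta_j)^p .
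\end{equation}

\paragraph{Part (i).}
The reward densities are at least $1/2$. Bounding the Kullback--Leibler divergence of one transition by the $\chi^2$ divergence, we find that the divergence between neighboring sample laws is at most
\[
\tfrac23Na_0^2\delta_j^2\,\omega2^{-jd}\le\tfrac16N\omega\delta_j^{p_*}.
\]
By Pinsker's inequality, \eqref{eq:assouad} holds whenever $N\omega\delta_j^{p_*}\le1$. We use two choices:
\begin{equation}\label{eq:choices}
\omega=1,\quad j=\min\{l\ge1:N\delta_l^{p_*}\le1\};\qquad\text{or}\qquad\omega=1/N,\quad j=1 .
\end{equation}
Take $\vartheta=1$ and $a_0=c_0$. The risk is at least $c\,\omega\delta_j^p$. The two choices give $cN^{-p/p_*}$ and $c/N$.

\paragraph{Part (ii).}
Take $\vartheta=\omega^{1-1/q}$ and $a_0=c_0(1\wedge\alpha)$. In environment $v$, the function $Q^*-f_v/6$ is constant, and $0\le f_v/(6\alpha)\le1/12$. Hence $1/2\le\pi^*(a|s)\le2$. The ratio $d\mu_{\pi^*}/d\mu=\pi^*/\pi_b$ is at most $2\vartheta/\omega$ on $\mathcal U$ and at most $2$ elsewhere. Therefore
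\[
\|d\mu_{\pi^*}/d\mu\|_q\le2+2\vartheta\omega^{1/q-1}=4 .
\]
On $\mathcal U$, the density of $\mu_{\pi^*}$ is at least $\vartheta/2$. By \eqref{eq:assouad} with $p=2$, the risk is at least $c(1\wedge\alpha)^2\omega^{1-1/q}\delta_j^2$. The choices \eqref{eq:choices} give the two exponents.

\paragraph{Part (iii).}
Take $\vartheta=1$ and $a_0=c_0$. Neighbors that differ at $I$ produce the same observations unless some $W_i$ lies in $I$. So \eqref{eq:assouad} holds whenever $n\omega2^{-jd}\le1/2$, and the risk is then at least $c\,\omega\delta_j^p$. Taking $\omega=1$ and the smallest such $j$ gives $cn^{-p\beta/d}$. Taking $\omega=1/n$ and $j=1$ gives $c/n$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(i)] If $f\in\cH_k(L)$ and $I\subset[0,1]^k$ is a cube of side $h$, then $f$ is within $CLh^\beta$ of a polynomial, uniformly on $I$.
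\item[(ii)] For $\delta\in(0,1]$, the ball $\cH$ has a $\delta$-net in the supremum norm, contained in $\cH$, with at most $\exp(C\delta^{-d/\beta})$ elements.
\item[(iii)] For $\delta\in(0,1]$, every $f\in\cH$ is within $\delta$, in the supremum norm, of a ReLU network with depth at most $C\log(2/\delta)$ and at most $C\delta^{-d/\beta}\log(2/\delta)$ nonzero parameters.
\end{enumerate}
\end{lemma}
Part (i) is Taylor's theorem, part (ii) is due to \citet{kt}, and part (iii) follows from \citet[Theorem 5]{sh}. Applying (iii) to the net in (ii), both with $\delta=\epsilon/2$, gives $\mathcal Q_\epsilon$.

\begin{lemma}\label{lem:tests}
There are sets $\cV_j$ of measurable functions bounded by one that satisfy \eqref{eq:rep} and $\log|\cV_j|\le C(j+1)2^{jk}$.
\end{lemma}
\begin{proof}
Let $\|V\|_\infty\le1$. For each dyadic cube $J\subset[0,1]^k$ of level $j$, with center $x_J$, and each multi-index $\nu$ with $|\nu|\le r$, consider
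\[
\frac1{|J|}\int_JV(x)\big(2^j(x-x_J)\big)^\nu dx\in[-1,1].
\]
Round these numbers down to multiples of $\delta_j$. At most $(2/\delta_j+2)^{C2^{jk}}$ lists can arise. Let $\cV_j$ contain one function for each list that does arise, and let $V_j$ be the one with the same list as $V$.

On each $J$, the density of $P'(\cdot|w)$ is within $C\delta_j$ of its Taylor polynomial at $x_J$. The coefficients of that polynomial in the variable $2^j(x-x_J)$ are bounded by $C$. So $J$ contributes at most $C\delta_j|J|$ to $|P'(V-V_j)(w)|$. Summing over $J$ gives \eqref{eq:rep}.
\end{proof}

\begin{lemma}\label{lem:poly}
\begin{enumerate}
\item[(i)] There is an integer $b=b(d,\beta)\ge1$ such that, for every polynomial $\chi$ and every dyadic cube $I$ of level $j$, some cube $I'\subset I$ of level $j+b$ satisfies $\inf_{I'}|\chi|\ge\frac12\sup_I|\chi|$.
\item[(ii)] For $1\le\ell\le N_I$, a symmetric set $\Lambda_{I,\ell}$ as in \eqref{eq:norming} exists with at most $2\cdot5^{\binom{d+r}{r}}$ elements.
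\end{enumerate}
\end{lemma}
\begin{proof}
(i) Equivalence of norms on the polynomials, followed by rescaling, gives $\sup_I|\nabla\chi|\le C2^j\sup_I|\chi|$. Take $b$ with $C\sqrt d\,2^{-b}\le1/2$. Choose $I'$ whose closure contains a maximizer of $|\chi|$ on the closure of $I$.

(ii) The seminorm $\|\chi\|_{I,\ell}$ is the maximum of $\sum_i\sigma_i\chi(W_i)$ over the sign vectors supported on exactly $\ell$ indices with $W_i\in I$. The quotient by its kernel is a normed space of dimension at most $\binom{d+r}r$. If the quotient is trivial, any pair $\pm\sigma$ works. Otherwise its unit sphere has a $\frac12$-net with at most $5^{\binom{d+r}r}$ points, by comparison of volumes.

For each net point, include one maximizing $\sigma$ and its negative. Suppose $\chi$ has norm one and lies within $\frac12$ of the net point $\chi'$. The vector $\sigma$ chosen for $\chi'$ then satisfies $\sum_i\sigma_i\chi(W_i)\ge1-\|\chi-\chi'\|_{I,\ell}\ge\frac12$. Homogeneity gives \eqref{eq:norming}.
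\end{proof}

\begin{thebibliography}{99}
\bibitem[Antos et al.(2008)]{antos} A.~Antos, C.~Szepesv\'ari and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning} 71, 2008.
\bibitem[Bickel and Ritov(2003)]{bickel} P.~Bickel and Y.~Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 2003.
\bibitem[Chen and Jiang(2019)]{chenjiang} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Chen et al.(2026)]{chen26} X.~Chen, Y.~Jiao, L.~Kang, J.~Z.~Yang and C.~Zhong. Offline deep $Q^*$ estimation with diffusion models. arXiv:2608.14401, 2026.
\bibitem[Cheng et al.(2026)]{cheng} H.~Cheng, Y.~Jiao, L.~Kang, J.~Z.~Yang and C.~Zhong. Conditional flow models for offline maximum entropy reinforcement learning. arXiv:2610.32125, 2026.
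\bibitem[Dann et al.(2026)]{dann} C.~Dann, Y.~Mansour and M.~Mohri. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032, 2026.
\bibitem[Farahmand et al.(2017)]{farahmand} A.~Farahmand, A.~Barreto and D.~Nikovski. Value-aware loss function for model-based reinforcement learning. \emph{AISTATS}, 2017.
\bibitem[Holzm\"uller and Bach(2023)]{holz} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.
\bibitem[Kang and Jang(2025)]{kangjang} E.~H.~Kang and K.~Jang. Statistical complexity of soft Bellman residual minimization. arXiv:2508.18741, 2025.
\bibitem[Kohler and Krzy\.zak(2013)]{kohler} M.~Kohler and A.~Krzy\.zak. Optimal global rates of convergence for interpolation problems with random design. \emph{Statist. Probab. Lett.} 83, 2013.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
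\bibitem[Kpotufe and Martinet(2021)]{kpotufe} S.~Kpotufe and G.~Martinet. Marginal singularity and the benefits of labels in covariate-shift. \emph{Ann. Statist.} 49, 2021.
\bibitem[Li et al.(2024)]{li} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
\bibitem[L\"offler and Picard(2021)]{loffler} M.~L\"offler and A.~Picard. Spectral thresholding for the estimation of Markov chain transition operators. \emph{Electron. J. Stat.} 15, 2021.
\bibitem[Nemirovski(2000)]{nemirovski} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour 1998)}. Springer, 2000.
\bibitem[Schmidt-Hieber(2020)]{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem[Schmidt-Hieber and Zamolodtchikov(2024)]{shz} J.~Schmidt-Hieber and P.~Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli} 30, 2024.
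\bibitem[Tang and Yang(2025)]{tang} R.~Tang and Y.~Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Yatracos(1985)]{yatracos} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\bibitem[Zamolodtchikov(2026)]{zam} P.~Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\end{thebibliography}
\end{document}
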